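# Audited reciprocity: sharing the memory cost of approximate equilibrium in the noisy donation game

Claude

*Autonomous unpublished manuscript*

## Abstract

Many strategies of direct reciprocity compress the history of play into a small summary. We determine, up to logarithmic factors, how small this summary can be when cooperation is to be nearly complete and nearly stable. We study the undiscounted repeated donation game with observed actions and a fixed probability of implementation errors. Each player may intend to defect in at most a fraction $\delta$ of rounds, and no deviation may gain more than $\delta$. A player who updates its summary deterministically then needs about $1/\delta$ states, however many its partner has. With privately randomized updates, only the *product* of the two numbers of states needs to be about $1/\delta$, provided each exceeds a power of $\ln(1/\delta)$. The players divide a running balance between them and secretly audit each other. The gain from deviating can be reduced to any fixed power of $\delta$, although we do not obtain exact equilibrium. We then consider imitation dynamics with fixed selection strength in a population of size $N$. Holding the fixation probability of every mutant, of any complexity, to at most $2/N$ takes $N^{1+o(1)}$ states with deterministic updates and $N^{1/2+o(1)}$ states with randomized ones.

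## Introduction

Direct reciprocity requires individuals to remember something about how they have been treated. Errors make this demanding. A partner who always means to cooperate still defects from time to time. Punishing each such defection wastes a fixed share of the gains from cooperation, while ignoring them invites exploitation.

The usual model of memory is a table of responses to the last $n$ rounds [1]. Zhang, Lin, Zhou and Wang [2] argue that a running summary of the whole history is cheaper and more realistic. Their strategy $CORE$ keeps a single consistency index and performs well against large collections of competitors. Cumulative reciprocity ($CURE$) [3] and recent trust-based strategies [4] use other summaries. Zhang et al. close by asking how to design strategies that both process information efficiently and perform well. This raises a quantitative question: what is the least memory with which any strategy can sustain nearly full cooperation against all opponents?

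If memory is free, patient players can approach full efficiency in equilibrium despite noise [5, 6]. Chip strategies for exchanging favors [7, 8] approach it with a bounded balance, which both players track in full. Other results suggest that a large memory is of little use against a small one. Deterministic automata with costly states have equal sizes in equilibrium [9, 10], and longer recall confers no advantage against a memory-one opponent [11]. Randomized updating is known to help a learner with finite memory [12, 13]. We know of no earlier result on how it changes the memory needed for efficient cooperation.

Here we show that a player who updates deterministically limits what the pair can achieve, whereas private randomization lets two players pool their memories. For approximate equilibria of the noisy donation game, we prove a lower bound on the product of the two numbers of states. We then construct strategies, called *audited reciprocity*, that attain it up to logarithmic factors. The same ideas give the memory needed to resist all mutants in a finite population.

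## Results

**Repeated donation games and summary strategies.** In each round, a player who cooperates ($C$) pays $c>0$ and gives the other player $b>c$. A player who defects ($D$) pays and gives nothing. Each intended action is reversed independently with a fixed probability $\varepsilon\in(0,1/2)$. Both players observe the realized actions, and these determine the payoffs. Put
$$\tau=1-2\varepsilon,\qquad R=(1-\varepsilon)(b-c).$$
Thus $R$ is the payoff when both always intend to cooperate. The payoff $\pi(X,S)$ of strategy $X$ against $S$ is the upper limit of its expected average payoff per round.

A *summary strategy with $M$ states* has an initial distribution over its states. In state $s$ it intends to defect with probability $x(s)$. It then draws its next state privately, from a distribution that depends on $s$ and on the two realized actions. It *updates deterministically* if its initial state and transitions are deterministic; its actions may still be random. $CORE$, the all-or-none strategies $AoN_k$ and all memory-$n$ strategies update deterministically.

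For a pair of summary strategies, let $d_i$ be the expected long-run frequency with which player $i$ intends to defect. The payoffs are
$$\pi_1=R-\tau(bd_2-cd_1),\qquad \pi_2=R-\tau(bd_1-cd_2).\tag{1}$$
We call the pair a *$(\delta,\eta)$-equilibrium* if $d_1,d_2\le\delta$ and neither player can gain more than $\eta$ by switching to another strategy. Deviating strategies may have unlimited memory.

**Equilibrium analysis.** Our first result describes which pairs of memory sizes support cooperation.

**Theorem 1.** *Fix $b>c>0$, $\varepsilon\in(0,1/2)$ and an integer $a\ge1$. There is a constant $A$ such that the following holds for all sufficiently small $\delta>0$, with $\Lambda=\ln(1/\delta)$.*

*(i) Every $(\delta,\delta)$-equilibrium of summary strategies with $M_1$ and $M_2$ states satisfies*
$$M_1M_2\ge\frac1{A\delta},\qquad \min(M_1,M_2)\ge\frac{\Lambda}{A}.$$
*If player $i$ updates deterministically, then $M_i\ge1/(A\delta)$.*

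*(ii) Suppose that*
$$M_1M_2\ge\frac{\Lambda^A}{\delta},\qquad \min(M_1,M_2)\ge\Lambda^A.$$
*Then there is a $(\delta,\delta^a)$-equilibrium with at most $M_1$ and $M_2$ states. No opponent of either strategy earns over $\delta^a$ more than that strategy earns against it. If $\min(M_1,M_2)\ge\Lambda^A/\delta$, both strategies can be chosen to update deterministically.*

In terms of bits, a deterministic player needs about $\log_2(1/\delta)$ of its own. Two randomizing players need about that many between them. They can divide the bits almost arbitrarily, because the smaller share need only be of order $\log\log(1/\delta)$.

**Audited reciprocity.** The strategies behind part (ii) keep a balance of defections, as $CURE$ and chip strategies do. Player 1 stores its low digits and player 2 its high digits. At rare meetings they announce these digits through their actions. Each checks the announcements modulo a secret prime. This check is Freivalds' fingerprinting method [14], and checking an untrusted record with a small secret goes back to work on finite-state verifiers and memory checking [15, 16]. Here each party is both a record keeper and a checker, and every message is noisy and affects payoffs.

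Fix an integer $a\ge1$. Let $Z\ge Y\ge2$ be powers of two, with $Z$ large, and put
$$\ell=\log_2Z,\qquad K=ZY,\qquad W=\ell^4,\qquad I=\{-K,\dots,K-1\}.$$
Let $k$ be the largest integer for which $T=\sum_{j=1}^k\varepsilon^{-2j}$ is at most $Z^2/\ell^4$. Then $T$ has order $Z^2/\ell^4$. It is the mean waiting time for $k$ consecutive outcomes $DD$ when both players intend $C$.

The *balance* is $B=Zy+u$. The integers $u$ and $y$ start at zero and are determined by the public history through the rules below. Player 1 stores the representative of $u$ modulo $4Z$ in $[-2Z,2Z)$. Player 2 stores $y\in[-2Y,2Y)$. Each also holds a secret prime, drawn uniformly from the first $\ell^2$ primes, and the residues of $u$ and $y$ modulo that prime. The game proceeds in cycles of four steps.

1. **Play.** Both intend $C$. A round in which only player 1 defects raises $u$ by one, and a round in which only player 2 defects lowers it by one. Play ends after $k$ consecutive outcomes $DD$.

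2. **Meeting.** Rounds are grouped into blocks of length $2\ell^2$. The pattern for bit 0 is $C$ in the first half of a block and $D$ in the second. The pattern for bit 1 is the opposite. A block is read as the bit whose pattern is closer to the sender's realized actions, with ties read as 0.

   Player 1 sends its stored number in binary, and then player 2 does so. The listener follows the pattern for 0. Let $\hat u\in[-2Z,2Z)$ and $\hat y\in[-2Y,2Y)$ be the numbers read. In a final block, each player sends 1, an *objection*, if $(\hat u,\hat y)\not\equiv(u,y)$ modulo its prime, and sends 0 otherwise.

   A *fault* is a realized action that departs from the pattern of the bit read from that player, or from the pattern for 0 if the player is listening.

3. **Update.** Put $q=\lfloor\hat u/Z\rfloor$. If an objection was read, or if $\hat y+q\notin[-Y-1,Y]$, a breakdown begins. Otherwise let $\sigma=1$ if $\hat y+q=Y$, let $\sigma=-1$ if $\hat y+q=-Y-1$, and let $\sigma=0$ in all other cases. Set
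$$y=\hat y+q,\qquad u=\hat u-qZ-\sigma.$$
Thus the announced balance is accepted and, if it lies outside $I$, moved one step toward $I$. Both players switch to fresh primes.

4. **Repayment.** Each player owes two units for each of its faults. Player 1 owes $W$ more if $\sigma=1$, and player 2 owes $W$ more if $\sigma=-1$. Player 1 repays first, then player 2. The debtor intends $C$ and the other player intends $D$. The debt falls by one when the debtor's realized action is $C$ and rises by one otherwise. If it reaches $3W$, a breakdown begins. Once both debts are cleared, the next cycle starts. It skips step 1 if $\sigma\ne0$.

In a *breakdown*, both players intend $D$ until $(a+3)\ell$ consecutive outcomes $CC$ have occurred. They then set $u=y=0$, draw fresh primes and return to step 1.

The design rests on two time scales. Errors take about $Z^2$ rounds to move the balance by $Z$, so meetings can be almost that far apart. A random walk confined to $I$ needs correcting about once per $K$ rounds. Up to logarithmic factors, the loss is therefore $1/Z^2+1/K\le2/K$.

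**Proposition 2.** *Fix $b>c>0$, $\varepsilon\in(0,1/2)$ and $a$. There is a constant $A_0$ such that, for all sufficiently large $Z$ and all admissible $Y$, the two roles have at most $Z\ell^{A_0}$ and $Y\ell^{A_0}$ states. Moreover, there is a number $g=R-O(\ell^7/K)$ such that:*

*(a) against each other, both roles earn at least $g-Z^{-a}$;*

*(b) against either role, no strategy earns more than $g+Z^{-a}$;*

*(c) no strategy earns over $Z^{-a}$ more than the role it faces.*

*A variant with deterministic updating and at most $K\ell^{A_0}$ states per role also satisfies (a)–(c).*

Properties (a) and (c) make each role an approximate friendly rival [17] at a fixed error rate.

**Evolutionary analysis against all mutants.** We use the imitation dynamics of [2], with population size $N$ and selection strength $\beta>0$. Each individual's payoff is its average over the other $N-1$ individuals. Let $\Delta_j$ be the mutant payoff minus the resident payoff when there are $j$ mutants. A single mutant fixes with probability
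$$\Phi=\Big(\sum_{i=0}^{N-1}e^{-\beta(\Delta_1+\dots+\Delta_i)}\Big)^{-1}.\tag{2}$$
A neutral mutant has $\Phi=1/N$. We call a resident *resistant* if $\Phi\le2/N$ for every mutant, including mutants with unlimited memory. This relaxes evolutionary robustness [18], which requires $\Phi\le1/N$. Some relaxation is necessary, since for $N\ge3$ no summary strategy meets that requirement against all mutants (see Methods).

**Theorem 3.** *Fix $b>c>0$, $\varepsilon\in(0,1/2)$ and $\beta>0$. Let $M(N)$ be the least number of states of a resistant summary strategy, and let $M_{\rm det}(N)$ be the least number with deterministic updating. There is a constant $A$ such that, for all large $N$,*
$$\frac{\sqrt N}{A}\le M(N)\le\sqrt N(\ln N)^A,\qquad \frac NA\le M_{\rm det}(N)\le N(\ln N)^A.$$
*In self-play, every resistant summary strategy intends to defect with frequency at most $A/N$.*

$CORE$ and $AoN_k$ intend to defect after every round with unequal actions. For any positive threshold or memory length, their frequency of intended defection is therefore at least $2\varepsilon(1-\varepsilon)$. Hence they are not resistant in sufficiently large populations.

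## Discussion

Our results give a quantitative answer to the design question of Zhang et al. in the donation game. At a fixed error rate, no summary of fixed size sustains arbitrarily efficient and stable cooperation. Among deterministic summaries, a balance of defections is optimal up to logarithmic factors. Randomized summaries are quadratically more economical for equal partners, and exponentially more economical for the weaker of two very unequal partners.

The source of this difference is secrecy. An opponent can reconstruct a deterministic summary, so its own prospects take at most as many values as the summary has states. A player with a secret can hold its partner to a record that it is unable to store itself. Memory then becomes a resource of the pair.

The results have several limits. We do not know whether the gain $\delta^a$ in Theorem 1 can be reduced to zero with the same memory. The logarithmic factors are large, so we claim no advantage over $CORE$ in small populations. We assume no discounting, reliable memory and common observation of actions. Finally, Theorem 3 concerns the persistence of a resident and does not show that evolution would find it.

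## Methods

Constants in $O(\cdot)$ may depend on $b,c,\varepsilon,a$ and $\beta$.

**Lower bounds on memory.** We prove Theorem 1(i) using only deviations that are themselves summary strategies.

The Markov chain tree theorem [19, 20] applies to every finite chain, reducible or not. It expresses the long-run frequency of state $s'$ from state $s$ as a ratio. The denominator is the total weight of the spanning rooted forests with the maximal number of edges. The numerator is the weight of those in which $s$ leads to the root $s'$. A forest's weight is the product of its transition probabilities, and on $M$ states there are fewer than $M$ factors. This gives the following standard consequence.

**Lemma 4.** *Suppose two chains on the same $M$ states have the same initial distribution, and each transition probability of either is at most $\Gamma$ times that of the other. Then their long-run state frequencies differ by a factor of at most $\Gamma^{2M}$.*

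*The product bound.* Let player 1 keep its updating rule but replace $x$ by $x+\lambda(1-x)$, where $\lambda=\varepsilon/(2M_1M_2)$. The probability of each realized action changes by at most $\lambda$ and is always at least $\varepsilon$. Lemma 4 therefore applies to the joint chain with $\Gamma=1+\lambda/\varepsilon$, and $\Gamma^{2M_1M_2}\le3$. After the deviation, player 1 intends to defect with frequency at least $\lambda$, and player 2 with frequency at most $3\delta$. By (1),
$$\tau\,[\,c(\lambda-\delta)-3b\delta\,]\le\delta.$$
Hence $\lambda=O(\delta)$, which is the first bound.

*The logarithmic bound.* This step follows the reasoning of Hellman and Cover [12]. Imagine a controller who sees player 2's state and chooses player 1's intended action so as to minimize $d_2$. This is a finite Markov decision process, so a stationary policy is optimal [21, Ch. 9]. The controller can do at least as well as player 1, so this policy gives a frequency of at most $\delta$.

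Compare it with unconditional defection, applying Lemma 4 to player 2's states with $\Gamma=1/\varepsilon$. Against unconditional defection, player 2 intends to defect with frequency at most $\varepsilon^{-2M_2}\delta$. Thus
$$\tau\,[\,c(1-\delta)-b\,\varepsilon^{-2M_2}\delta\,]\le\delta,$$
and $M_2\ge\Lambda/A$. The same argument applies to $M_1$.

*The deterministic bound.* Let player 2 update deterministically. Every outcome has probability at least $\varepsilon^2$ in every round. Its state therefore eventually enters a closed, strongly connected set of its transition graph. On each such set, player 1 faces an irreducible Markov decision process. Hence there are a number $g_*$ and a function $h$ with
$$g_*+h(s)=\max\{f(s,C),f(s,D)\}.$$
Here $f$ is the expected payoff of the round plus the expected value of $h$ at the next state, given player 1's intended action. Always choosing a maximizer earns $g_*$ [21, Ch. 8]. Player 1 can track $s$, follow its own strategy until such a set is entered, and then play optimally. So the mean of $g_*$ exceeds $\pi_1$ by at most $\delta$.

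Now run the original joint chain in the stationary distribution of one recurrent class. For the moment, let $d_1,d_2,\pi_1$ refer to that class. Write $h$ and $h'$ for the current and next values of $h$, and $x_1,x_2$ for the current probabilities of intending $D$. Put
$$\zeta=g_*+h-(1-x_1)f(s,C)-x_1f(s,D)\ \ge0.$$
Given the joint state, the mean of $h'-h$ is $g_*-R+\tau bx_2-\tau cx_1-\zeta$. Stationarity gives $\mathbb E\zeta=g_*-\pi_1$, and hence $g_*\ge\pi_1\ge R-bd_2$. The conditional mean of $h'-h$ is therefore at least $-(bd_2+cx_1+\zeta)$.

For every value $z$ taken by $h$,
$$(h'-z)^+-(h-z)^+\ \ge\ \mathbf 1_{\{h>z\}}(h'-h)+\mathbf 1_{\{h=z\}}(h'-h)^+.$$
The left side has mean zero. Taking expectations and summing over the at most $M_2$ values of $z$ gives
$$\mathbb E|h'-h|=2\,\mathbb E(h'-h)^+\le2M_2\,(bd_2+cd_1+\mathbb E\zeta).\tag{3}$$

On the other hand, incentives force $h$ to move. Let $\rho(s)$ be the mean of $h'$ when player 1's realized action is $C$, minus its mean when that action is $D$. Then $f(s,C)-f(s,D)=\tau(\rho-c)$, so $\zeta\ge\tau(1-x_1)(c-\rho)$. It follows that $|\rho|\ge c(1-x_1)-\zeta/\tau$. Each realized action has probability at least $\varepsilon$, so $\mathbb E|h'-h|\ge\varepsilon\,\mathbb E|\rho|$. With (3),
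$$\varepsilon\,[\,c(1-d_1)-\mathbb E\zeta/\tau\,]\le2M_2\,(bd_2+cd_1+\mathbb E\zeta).$$
This inequality is linear in $d_1,d_2,\mathbb E\zeta$. Average it over the recurrent classes, weighted by their probabilities. Each of the three averages is at most $\delta$, so $M_2\ge1/(A\delta)$. ∎

**Number of states of audited reciprocity.** A meeting has a fixed length $L=O(\ell^3)$, and $2L\le W$ for large $Z$. The phase, run length, position in a meeting, counts within a block, faults and debts together take $\ell^{O(1)}$ values. The primes are at most $\ell^3$.

Neither player needs to store the other's announcement. Each draws its next prime at the start of the meeting. As the bits arrive, it accumulates $\hat u$ and $\hat y$ modulo both its current prime and its next prime. A sender overwrites each stored bit, after sending it, with the bit that was read. The numbers $q$ and $\sigma$, and the range test in step 3, require a bounded number of comparisons of $\hat u$ and $\hat y$ with constants. Each comparison can be made bit by bit with a bounded number of states. These data determine all stored numbers and residues after the update. The two roles thus have $4Z\ell^{O(1)}$ and $4Y\ell^{O(1)}$ states.

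**Payoff calculation with a referee.** We first study an auxiliary game in which a referee knows the balance. At the start of each meeting, the referee prescribes a sequence of bits to each player and counts faults against their patterns. The referee then sets $\sigma=1$ if $B\ge K$, $\sigma=-1$ if $B<-K$, and $\sigma=0$ otherwise, and replaces $B$ by $B-\sigma$. Play and repayment are as before, except that debts are unbounded. There are no audits or breakdowns.

In this part and the next we also allow $b=c$. The protocol does not depend on $b$ or $c$.

**Lemma 5.** *Let $b\ge c>0$ and let $Z$ be large. There is a number $d=O(\ell^7/K)$ in $(0,1/2)$ such that the following holds with $g=R-\tau(b-c)d$. Each player has a function $h$ on the states of the refereed game for which*
$$\mathbb E[\text{payoff of the round}-g+h(\text{next state})]\le h(\text{state})\tag{4}$$
*whenever the other player intends its prescribed action. Equality holds if both do. The function vanishes at the initial state, and $|h|=O(\ell^4(Z^2+|B|))$ when debts are at most $3W$.*

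*Proof.* Let $\xi$ be the change in the balance over a play phase in which both players intend $C$. By Wald's identities, $\mathbb E\xi=0$ and $\mathbb E\xi^2=2\varepsilon(1-\varepsilon)T$. Write $[B]$ for the point of $I$ nearest to $B$. At the starts of successive play phases, the balance follows the irreducible chain $B\mapsto[B+\xi]$.

In the stationary distribution, the mean overshoots of $B+\xi$ above and below $I$ are equal, because $\mathbb E\xi=0$. Call their common value $\mu$. Since
$$(B+\xi)^2\ge[B+\xi]^2+2(K-1)\,\big|B+\xi-[B+\xi]\big|,$$
we have $4(K-1)\mu\le\mathbb E\xi^2$, and hence $\mu\le T/K$. Define $J$ and $d$ by
$$\tau J=(1+2\mu)\left(\tfrac12+\varepsilon\right)L+\mu W,\qquad d=\frac{J}{T+2J}.\tag{5}$$
Then $0<d<1/2$ and $d=O(L/T+W/K)=O(\ell^7/K)$.

We construct $h$ for player 1. For player 2, reverse the sign of the balance. Put
$$\kappa=\tau(b-c)d,\qquad b'=b-\kappa/\tau,\qquad c'=c+\kappa/\tau.$$
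Then $b'-c'=(b-c)(1-2d)\ge0$. If the players intend $D$ with probabilities $x_1$ and $x_2$, player 1's expected payoff exceeds $g$ by $\kappa-\tau bx_2+\tau cx_1$.

*Repayment.* With current debts $F_1$ and $F_2$, let $h$ be $-b'F_1+c'F_2$ plus the value of $h$ at the start of the next cycle, defined below. An obedient debtor lowers its debt by $\tau$ per round on average. This gives equality in (4), whichever player is repaying. As creditor, player 1 loses $\tau c$ by intending $C$. As debtor, it gains $\tau c-2\tau b'<0$ by intending $D$.

*Meetings.* Let $h$ be the expected excess over $g$ in the rest of the meeting, plus the expected value of $h$ at its end, when both obey. Equality in (4) then holds by definition. Disobeying gains at most $\tau c$ in the current round and raises the probability of a fault by $\tau$. A fault costs $2b'>c$, so (4) holds.

Each pattern is half $C$ and half $D$, and each obedient player makes $\varepsilon L$ faults on average. Whatever bits are prescribed, the expected cost of a meeting, including its faults, is therefore
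$$m=\tfrac12\tau(b-c)L-\kappa L+2\varepsilon L(b'-c')=(b'-c')\left(\tfrac12+\varepsilon\right)L.$$

*Values at the start of a cycle.* Put $\alpha=Wc'-m$ and $\omega=Wb'+m$. Since $W/L\to\infty$, we have $c\le\alpha\le\omega$ for large $Z$. We seek functions $v$ on $I$ and $H$ on the integers with $v(0)=0$ and
$$\begin{aligned}H(B)&=v([B])-m-\omega\,(B-[B])^++\alpha\,([B]-B)^+,\\ v(B)&=\kappa T+\mathbb E\,H(B+\xi).\end{aligned}\tag{6}$$
This is a Poisson equation for the chain $B\mapsto[B+\xi]$. It is solvable because, by (5), its reward has stationary mean
$$\kappa T-m-\mu(\omega-\alpha)=\tau(b-c)\,[\,dT-(1-2d)J\,]=0.$$

Set $h=v(B)$ at the start of play and $h=H(B)$ at the start of a meeting. This agrees with the definitions above, since (6) gives
$$H(B)=-m+\begin{cases}v(B),&B\in I,\\ H(B-1)-Wb',&B\ge K,\\ H(B+1)+Wc',&B<-K.\end{cases}$$

Let $G(B)=H(B)-H(B+1)$. It equals $\omega$ for $B\ge K-1$ and $\alpha$ for $B<-K$. In between, $G(B)=\mathbb E\,G(B+\xi)$. By the maximum principle,
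$$\alpha\le G(B)\le\omega\quad\text{for all }B.\tag{7}$$

*Play.* Suppose the current run of outcomes $DD$ has length $j$. Under obedience, let $T_j$ be the mean remaining length of the phase and $\xi_j$ the remaining change in the balance. Set
$$h=V(B,j)=\kappa T_j+\mathbb E\,H(B+\xi_j).$$
This gives equality in (4). Also $V(B,k)=H(B)$, and $V(B,0)=v(B)=H(B)+m$ on $I$.

By (7), $V(B,0)-V(B+1,0)$ lies in $[\alpha,\omega]$. Moving outward from $I$, the function $H$ falls at rate $\omega$ on the right and rises at rate $\alpha$ on the left. Hence $V(B,0)\ge H(B)=V(B,k)$ for every $B$. Conditioning on one round shows that $V(B,j)-\varepsilon^2V(B,j+1)$ does not depend on $j<k$. The differences $V(B,j)-V(B,j+1)$ therefore all have the same sign, so $V(B,j)$ is nonincreasing in $j$.

Now replace a realized $C$ of player 1 by $D$. If player 2 plays $C$, the next value changes from $V(B,0)$ to $V(B+1,0)$. If player 2 plays $D$, it changes from $V(B-1,0)$ to $V(B,j+1)\le V(B,0)$. In both cases it falls by at least $\alpha\ge c$, which proves (4).

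The bound on $|h|$ follows from (7), $\omega=O(\ell^4)$ and $T_j\le T\le Z^2$. ∎

**Removing the referee.** We now prove Proposition 2. Call a quantity *negligible* if it is $O(e^{-\gamma\ell^2})$ for some constant $\gamma>0$. It remains negligible when multiplied by any fixed power of $Z$. Let one player, called *honest*, follow audited reciprocity, and let its opponent use any strategy. Call an announcement *wrong* if $(\hat u,\hat y)\ne(u,v_0)$, where $v_0$ is the true value of $y$. Call a cycle *irregular* if it has a wrong announcement or ends in a breakdown.

We need three estimates.

*Long play is rare.* Let $P$ be the length of a cycle's play phase, with $P=0$ if it is skipped. Outcome $DD$ always has conditional probability at least $\varepsilon^2$. In each successive interval of $\lceil2T\rceil$ rounds, the phase therefore ends with conditional probability at least $1/2$. Given any earlier history, both $\Pr(P>Z^2/\ell^2)$ and $\mathbb E[P\,\mathbf 1_{\{P>Z^2\}}]$ are negligible.

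*Breakdowns are infrequent.* During a breakdown, $CC$ has conditional probability at most $\varepsilon<1/2$. So a breakdown ends in any given round with probability at most $2^{-(a+3)\ell}=Z^{-a-3}$. The expected number begun in the first $n$ rounds is at most $1+nZ^{-a-3}$.

*Wrong announcements cause breakdowns.* Suppose an announcement is wrong and $P\le Z^2$. One of $\hat u-u$ and $\hat y-y$ is then nonzero and at most $2Z^2$ in absolute value. It has at most $2\ell+1$ prime factors. The honest player's current prime has not yet influenced any action, so it is still uniform given the history. The honest player thus objects with probability at least $1-(2\ell+1)/\ell^2$. By Hoeffding's inequality, its bit is misread with probability at most $e^{-\tau^2\ell^2}$. A breakdown therefore follows with probability at least $1/2$. By the previous estimate, the expected number of these wrong announcements in $n$ rounds is $O(1+nZ^{-a-3})$.

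*Proof of (b).* Let $h$ be the opponent's function from Lemma 5. Outside breakdowns, assign to the actual history the refereed state with the same phase, run length, balance and debts. In a meeting, the prescribed bits are those for the true stored numbers and for no objection, and faults are counted against their patterns. Let $\Psi_t$ be the value of $h$ at this state after round $t$. During a breakdown, put $\Psi_t=0$.

In a regular cycle, the honest player's actions and the transitions are exactly those of the refereed game. In a breakdown, the opponent's expected payoff is at most $R-\tau(b-c)\le g$, and $\Psi$ stays zero through the restart. So (4) holds for $\Psi$ apart from three corrections:

- After a wrong announcement, the honest player may object. This changes (4) by $O(1)$ in each of $2\ell^2$ rounds.
- At the end of that meeting, the state may differ from the refereed successor.
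- At the start of a breakdown, $\Psi$ jumps to zero.

Within a cycle, $|B|\le2K+P$, and $K\le Z^2$. By Lemma 5, the corrections total $O(\ell^4(Z^2+P))$ in an irregular cycle. The same bound applies to $|\Psi_n|$, with $P$ referring to the current cycle.

Sum (4) over $n$ rounds, divide by $n$ and let $n\to\infty$. At most $n$ cycles have begun, so those with $P>Z^2$ contribute a negligible amount. By the last two estimates, the other irregular cycles contribute $O(\ell^4Z^2\cdot Z^{-a-3})$. For large $Z$, the opponent thus earns at most $g+Z^{-a}$.

*Proof of (c).* The difference between the two players' payoffs is the payoff in a donation game whose benefit and cost both equal $b+c$. For that game $g=0$, and the proof of (b) applies.

*Proof of (a).* Let both players be honest. Every cycle starts with $-1\le u\le Z$, $-Y-1\le y\le Y$ and $-K-Z\le B<K+Z$. If it includes play, it starts with $0\le u<Z$ and $B\in I$. It can therefore be irregular only if one of three events occurs:

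- The balance moves at least $Z$ from its starting value at some time during play. This has negligible probability, by the bound on $P$ and the maximal Azuma–Hoeffding inequality over $Z^2/\ell^2$ rounds.
- One of the $O(\ell)$ bits is misread. This has probability $O(\ell e^{-\tau^2\ell^2})$.
- A debt, initially at most $2W$, reaches $3W$. This has probability at most $2(\varepsilon/(1-\varepsilon))^W$.

Each cycle is thus irregular with negligible conditional probability. A breakdown between honest players has mean length $\sum_{j=1}^{(a+3)\ell}\varepsilon^{-2j}=Z^{O(1)}$, and each of its rounds costs $O(1)$. Apart from breakdowns and the corrections above, (4) holds with equality. The same summation shows that both payoffs differ from $g$ by a negligible amount.

*The deterministic variant.* Dispense with the primes. Each player keeps both stored numbers, and a flag recording whether $u$ has left $[-2Z,2Z)$ in the current cycle. It objects if the flag is raised or an announced bit differs from the stored bit. It overwrites the stored bits with those read, as before. Count an announcement as wrong also when the flag is raised. An honest player then objects exactly when the announcement is wrong, and the proofs of (a)–(c) are unchanged. Each role has $K\ell^{O(1)}$ states. ∎

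**Proof of Theorem 1(ii).** Apply Proposition 2 with $2a+1$ in place of $a$, and take $A\ge2A_0+11$. We may assume $M_2\le M_1\le\delta^{-2}$, since capping the numbers of states at $\delta^{-2}$ preserves the hypotheses. Let $Z$ and $Y$ be the largest powers of two not exceeding $M_1/\Lambda^{A_0+1}$ and $M_2/\Lambda^{A_0+1}$, respectively.

For small $\delta$ we have $\ell\le3\Lambda$, so the roles fit into $M_1$ and $M_2$ states. Also $K\ge\Lambda^8/\delta$ and $Z\ge\sqrt K\ge\delta^{-1/2}$. By (1) and (a),
$$d_1+d_2=O(\ell^7/K+Z^{-3})\le\delta.$$
By (a) and (b), a deviation gains at most $2Z^{-2a-1}\le\delta^a$. Part (c) bounds the payoff difference. For deterministic updating, use the variant with $Y=2$ and with $Z$ the least power of two above $\Lambda^8/\delta$. ∎

**Evolutionary dynamics.** For a resident $S$ and a mutant $X$, put
$$e_1=\pi(X,X)-\pi(S,S),\quad e_2=\pi(X,S)-\pi(S,X),\quad e_3=\pi(X,S)-\pi(S,S).$$
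Direct expansion gives
$$(N-1)\Delta_j=(j-1)e_1+je_2+(N-2j)e_3.\tag{8}$$

*Upper bounds in Theorem 3.* Take a pair from Theorem 1(ii) with $a=1$ and $M_1=M_2$, and combine it into one strategy $S$ as follows. It intends $C$ until the first round with unequal realized actions. It then adopts role 1 if it was the defector, and role 2 otherwise. The wait has bounded mean against any opponent, and $S$ has at most $2M_1+1$ states.

We have $\pi(S,S)\ge R-O(\delta)$. For every mutant, $\pi(X,X)\le R$, $\pi(X,S)\le R+O(\delta)$ and $e_2\le\delta$. So $e_1,e_2,e_3\le A_1\delta$ for a constant $A_1$. Summing (8) over $j\le i$ gives the coefficients
$$\tfrac12i(i-1),\qquad\tfrac12i(i+1),\qquad i(N-1-i).$$
They are nonnegative and add up to $i(N-1)$. Hence $\Delta_1+\dots+\Delta_i\le iA_1\delta$, and (2) gives $\Phi\le e^{\beta A_1N\delta}/N$. Choosing $\delta=\ln2/(\beta A_1N)$ proves both upper bounds.

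For the lower bounds we use a version of Robson's secret handshake [22].

**Lemma 6.** *Let $S$ and $S'$ be summary strategies. There are strategies $X$ with $\pi(X,X)=R$ for which $\pi(X,S)$ and $\pi(S,X)$ are arbitrarily close to $\pi(S',S)$ and $\pi(S,S')$, respectively.*

*Proof.* Fix a large $t_0$ and a sequence of actions $w_1,w_2,\dots$. Strategy $X$ runs the updating rule of $S'$ on the realized outcomes. In the test round $t_0+j^2$ it intends $w_j$. In any other round, it intends $C$ if the opponent has matched the sequence in more than a fraction $(3-2\varepsilon)/4$ of the tests so far. Otherwise it acts as $S'$.

Against a copy of $X$, the fraction of matches tends almost surely to $1-\varepsilon$, so $\pi(X,X)=R$. If the sequence is drawn uniformly at random, the matches of $S$ are independent fair coin tosses. We can therefore fix a sequence for which their fraction tends almost surely to $1/2$. Against $S$, strategy $X$ then acts as $S'$ outside a set of rounds of density zero, all later than $t_0$.

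By time $t_0$, the joint chain of $S'$ and $S$ has entered a recurrent class with probability close to one. Every outcome is possible in every state, so changing actions cannot take it out of that class. Summing the Poisson equation of the class shows that changing $o(n)$ actions changes each expected total payoff over $n$ rounds by $o(n)$. Letting $t_0$ grow proves the lemma. ∎

*Lower bounds in Theorem 3.* Let $S$ be resistant, let $N\ge8$, and put $\lambda=R-\pi(S,S)\ge0$. Since (2) is continuous in the payoffs, the bound $\Phi\le2/N$ also holds at the limiting payoffs of Lemma 6.

First take $S'=S$. Then $\Delta_j=(j-1)\lambda/(N-1)$. If $\lambda>0$,
$$\frac N2\le\frac1\Phi\le2+\sum_{i\ge1}e^{-\beta\lambda i^2/(2N)}\le2+2\sqrt{\frac{N}{\beta\lambda}}.$$
Thus $\lambda\le64/(\beta N)$. By (1), $S$ intends to defect with frequency $O(1/N)$ in self-play.

Next take any summary strategy $S'$ whose gain $\eta=\pi(S',S)-\pi(S,S)$ exceeds $\lambda$. The two payoffs in any match add up to at most $2R$, so $e_2\ge2\eta-2\lambda$. With $e_1=\lambda$ and $e_3=\eta$, equation (8) gives
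$$\Delta_j\ge\frac{N\eta-(j+1)\lambda}{N-1}\ge\eta-\lambda.\tag{9}$$
Hence $N/2\le1/\Phi\le1+1/(\beta(\eta-\lambda))$, and $\eta\le\lambda+4/(\beta N)$.

The pair $(S,S)$ therefore has defection frequency $O(1/N)$, and no summary strategy gains more than $O(1/N)$ against it. The proof of Theorem 1(i) used only such deviations. If $S$ has $M$ states, that proof gives $M^2\ge N/A$, and $M\ge N/A$ if $S$ updates deterministically. ∎

Finally, no summary strategy has $\Phi\le1/N$ against all mutants when $N\ge3$. If $\lambda>0$, the choice $S'=S$ gives $\Phi>1/N$. If $\lambda=0$, the argument for the logarithmic bound shows that $S$ intends to defect with frequency zero against unconditional defection. Taking that strategy as $S'$ gives $\eta=\tau c$, and (9) again gives $\Phi>1/N$.
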